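\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,paralist,algorithm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand\eps{\varepsilon}
\newcommand\binstretch{\textsc{Online Bin Stretching}\xspace}
\newcommand\rfit{\textsc{Reserve Fit}\xspace}

\begin{document}
\title{Better Algorithms for Online Bin Stretching\\ with Six to Eleven Bins}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

In \binstretch, a problem due to Azar and Regev~\cite{AR},
items with sizes in $(0,1]$ are revealed one at a time,
and each must be put irrevocably into one of $m$ bins.
The whole input is promised to fit into $m$ bins of size 1.
The online bins have size $\alpha$, called the \emph{stretching factor},
and we want $\alpha$ to be as small as possible.

For two bins the optimal factor is $4/3$~\cite{KKST}.
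Böhm et al.\ achieved $11/8$ for three bins~\cite{B3} and $3/2$ for every $m$~\cite{BA}.
Lieskovský~\cite{L22} used computer search to obtain
$31/22$, $23/16$ and $19/13$ for $m=4$, $5$ and $6$.
The later version of that work~\cite{L24} reaches
$1.393$, $1.410$, $1.429$, $1.455$ and $1.462$ for $m=4,\dots,8$,
as tabulated in~\cite{BL}.
Böhm et al.~\cite{BL} go below $3/2$ when $m\ge3300$,
and reach $139/93<1.495$ when $m\ge 60000$.

No deterministic algorithm beats $4/3$ for any $m\ge2$~\cite{AR}.
For $m=6,7,8$, Lhomme et al.~\cite{LR} found a lower bound of $1.363$
by computer search.

We give one explicit algorithm, \rfit,
that beats the computer-generated algorithms for six, seven and eight bins.
It also covers nine, ten and eleven bins, which the search did not reach.
The proof can be checked by hand.

\begin{theorem}\label{thm}
For each $m\in\{6,\dots,11\}$, the deterministic algorithm \rfit solves \binstretch
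on $m$ bins with the stretching factor $\alpha$ given in the following table.
\end{theorem}

\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
Number of bins & 6 & 7 & 8 & 9 & 10 & 11\\
Previous upper bound~\cite{L24,BA} & 1.429 & 1.455 & 1.462 & 1.5 & 1.5 & 1.5\\
Our upper bound $\alpha$ & $37/26$ & $13/9$ & $73/50$ & $25/17$ & $65/44$ & $82/55$\\
Rounded up & 1.424 & 1.445 & 1.460 & 1.471 & 1.478 & 1.491\\
\hline
\end{tabular}
\end{center}

Several ingredients come from earlier work.
Packing in two phases, first filling bins with small items only up to $\alpha-1$,
holding back empty bins, and combining volume with item counts
are features of the algorithms in~\cite{KK,GKB,BA,B3}.
Our safety condition is a volume version of the threat invariant of~\cite{BL}.
What we add is a second phase that spreads items over the lightly filled bins
whenever this is safe,
and an analysis that turns each refusal to do so into a lower bound on the packed volume.

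We do not improve the best known bounds for $m\le5$, and we claim nothing for $m\ge12$.
We also do not claim that our factors are optimal.

\section{Defining \rfit}

Write $\alpha=3/2-\eps$ and set
\[
a=\alpha-1,\quad q=\frac a2,\quad H=\frac\alpha2,\quad t=1-H,\quad
\delta=t-\frac q2,\quad \gamma=2a+q-1,\quad
h_0=\min\Bigl\{\frac12,\,a+\frac{\gamma}{m-3}\Bigr\}.
\]
Thus $a=1/2-\eps$, $H=1/2+q=a+t$ and $t=q+\eps$.
The values are listed below, scaled so that an offline bin has the stated size.

\begin{center}
\begin{tabular}{|c|c|ccccccc|}
\hline
$m$ & offline bin & $\eps$ & $a$ & $q$ & $t$ & $\delta$ & $\gamma$ & $h_0$\\
\hline
6 & 52 & 4 & 22 & 11 & 15 & 9.5 & 3 & 23\\
7 & 72 & 4 & 32 & 16 & 20 & 12 & 8 & 34\\
8 & 200 & 8 & 92 & 46 & 54 & 31 & 30 & 98\\
9 & 136 & 4 & 64 & 32 & 36 & 20 & 24 & 68\\
10 & 176 & 4 & 84 & 42 & 46 & 25 & 34 & 88\\
11 & 440 & 4 & 216 & 108 & 112 & 58 & 100 & 220\\
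\hline
\end{tabular}
\end{center}

We use the following facts without comment.
In every row $2a>H$, $a>t$, $\delta\ge2\eps$ and $m\eps\le1/2$.
The last inequality is equivalent to each of
$a\ge(m-1)\eps$ and $3a-1\ge(m-3)\eps$.
For $m\ge7$ we also have $a\ge(2m-6)\eps$.

We identify an item with its size.
It is \emph{small} if it is at most $a$, \emph{huge} if it exceeds $H$,
and \emph{medium} otherwise.
A bin $B$ has \emph{load} $|B|$ and \emph{excess} $e(B)=|B|-1$.

One bin $E$ is the \emph{reserve}, and the other $m-1$ are \emph{working bins}.
Phase~1 lasts while some working bin is empty, and Phase~2 follows.
A bin becomes \emph{closed} when its load exceeds $H$.
A working bin also becomes closed when it receives an item larger than $1/2$ in Phase~2.
Closed bins still accept items.
All other bins are \emph{open}.
A non-empty open working bin is \emph{low} if its load is at most $a$,
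and \emph{raised} otherwise.

Let $L$ be a least loaded low bin and let $b=|L|$.
If there is no low bin, let $b=a$.
An item $z$ is \emph{pairable} if $2z+b\le\alpha$.
Every item $z\le1/2$ is pairable, and no huge item is.
During Phase~2 no bin becomes low, so $b$ never decreases.

For a \emph{level} $\ell\in[a,H]$, call a bin \emph{free}
if it is open and has load at most $\ell$, and \emph{blocked} otherwise.
Define
\[
\varphi_\ell(B)=\begin{cases}e(B)+\alpha-\ell&\text{if $B$ is free,}\\
e(B)&\text{if $B$ is blocked,}\end{cases}
\qquad
\Phi_\ell=\alpha-\ell+\sum_B\varphi_\ell(B).
\]
A state is \emph{safe} if $\Phi_\ell\ge0$ for all levels $\ell$.
This says that the remaining volume suffices for at most
one item of size $\alpha-\ell$ per free bin, plus one more.
Safety is easy to test, since $\Phi_\ell$ is linear in $\ell$ between consecutive loads.

\begin{algorithm}[ht]
\caption{\rfit places an item $z$ by the first rule that applies.
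Here $\theta=1/2$ for $m=6$ and $\theta=1-a$ for $m\ge7$.}
\begin{compactenum}
\item If $z$ fits into a closed bin, use the fullest such bin.
\item If $z$ is huge, use the fullest open bin into which it fits,
preferring working bins in a tie. Fail if there is none.
\item In Phase~1:
\begin{compactitem}
\item A small item goes into a raised bin if the load stays at most $H$,
else into a low bin if the load stays at most $a$,
else into an empty working bin.
\item A medium item goes into a raised bin if there is one,
else into a low bin if the load stays at most $H$,
else into an empty working bin.
\end{compactitem}
\item If $L$ exists and $b+z\le a$, use $L$.
\item If $z$ is medium and all working bins are low, use $L$.
\item Suppose that $L$ exists, $z$ is pairable, and either $z\le\theta$ or no bin is raised.
If putting $z$ into $L$ gives a safe state, do so.
\item If a raised bin exists, use the fullest one.
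\item If $E$ is open, use $E$.
\item If $L$ exists, use $L$. Otherwise fail.
\end{compactenum}
\end{algorithm}

An item that is not huge fits into every open bin.
Hence no load ever exceeds $\alpha$, and \rfit fails only on an item that fits nowhere.
We say that $z$ is \emph{refused at level $\ell$} if it reaches Rule~6
and meets the assumptions of that rule, but putting it into $L$ would give $\Phi_\ell<0$.
When we discuss a refusal, $\varphi_\ell$ and $\Phi_\ell$ refer to this hypothetical state.

\section{Maintaining safety}

For the rest of the paper we fix, for a contradiction,
a feasible input on which \rfit fails.
On this input, no small item passes Rule~1 while only one bin is open.
Otherwise the other $m-1$ loads would exceed 1,
and everything that remains would fit into the open bin.

We will repeatedly use three immediate estimates:
\begin{align}
&\varphi_\ell(B)+\alpha-\ell\ge a&&\text{if $B$ is open or $|B|>H$,}\label{eq:one}\\
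&\varphi_\ell(B)=|B|+a-\ell\ge|B|-t&&\text{if $B$ is free,}\label{eq:free}\\
&e(B)>a-z&&\text{if $B$ is closed and $z$ passes Rule~1.}\label{eq:closed}
\end{align}
A low bin is \emph{thin} if its load is at most $q$.
By~\eqref{eq:free}, a low bin that is not thin has $\varphi_\ell>3q-\ell\ge-\eps$.
A closed working bin is \emph{light} if its excess is below $-\eps$.
Every item $z\le1/2$ fits into a light bin.

\begin{lemma}\label{lem:basic}\mbox{}
\begin{compactenum}[(a)]
\item In Phase~1 at most one bin is raised, and it contains a medium item.
Every bin closed in Phase~1 contains a huge item or two medium items.
\item Any two low bins have total load above $a$, so at most one is thin.
If a thin bin and a raised bin $R$ coexist,
then $R$ was raised in Phase~1 and $|R|>H-b$.
\item Whenever a low bin exists, no bin closed by a huge item is light.
\end{compactenum}
\end{lemma}

\begin{proof}
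Part (a) and the first sentence of (b) follow from Rule~3.
In Phase~1, a raised bin and a low bin have total load above $H$.
If the raised bin was made from a low bin while the other bin was already low,
their total exceeds $2a$.
Otherwise the first item of the newer of the two bins
did not fit into the older one within the limit $H$.
In Phase~2 only $L$ can become raised, and afterwards no thin bin is left.

For (c), a huge item added to a load above $q$ gives a load above $H+q=1-\eps$.
If it goes into an empty or thin bin, no low bin remains.
A new low bin can then be created only by a small item passing Rule~1,
and at that moment no bin is light.
\end{proof}

By (b) and~\eqref{eq:free}, if there are $j$ low bins,
they contribute at least $-j\eps$ to $\Phi_\ell$,
unless $j=1$ and the bin is thin.
In that case it contributes at least $-t$.

\begin{lemma}\label{lem:light}
Let $E$ be open.
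Suppose that $B_1$ and $B_2$ are light,
and that $B_2$ was closed after $B_1$ by an item $y$ that is not huge.
Then $y>1/2$, it was placed by Rule~6, and every currently pairable item fits into $B_2$.
Consequently, if $E$ is open, a low bin exists and a pairable item passes Rule~1,
then at most one bin is light.
\end{lemma}

\begin{proof}
We have $y>1/2$ because $y$ did not fit into $B_1$.
As $a+1/2=1-\eps$, the bin $B_2$ was not raised.
Rule~5 is excluded because $B_1$ was closed, and Rule~9 because $E$ is open.
So Rule~6 added $y$ to a load $v$ with $2y+v\le\alpha$,
and $|B_1|>\alpha-y\ge v+y$.

The bin $B_2$ has received nothing since.
Indeed, a next item of size at most $1/2$ would fit into the fuller bin $B_1$,
and a larger one would bring the load of $B_2$ above 1.
A pairable item has size at most $(\alpha-v)/2$, so it fits into $B_2$.
The last statement now follows from Lemma~\ref{lem:basic}(c).
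\end{proof}

The next two lemmas describe refusals.

\begin{lemma}\label{lem:oneraised}
Suppose that $E$ is empty, $R$ is the only raised bin,
and $z\le1/2$ is refused at level $\ell$.
Then $\ell<\min\{|R|,b+z\}$,
and some working bin other than $R$ and $L$ has $\varphi_\ell<2\eps/3$.
Moreover, $z>a-2\eps/3$.
\end{lemma}

\begin{proof}
After adding $z$, both $R$ and $L$ have load above $a$.
Suppose that one of them is free.
Apply~\eqref{eq:free} to that bin and to $E$, and~\eqref{eq:one} to the other.
This gives $\Phi_\ell\ge a+(a-t)-t-(m-3)\eps=3a-1-(m-3)\eps\ge0$.

So both are blocked.
Together with $E$ and the term $\alpha-\ell$, they contribute at least
$a+(b+z-1)+(a-\ell)>-2\eps$.
The other $m-3\ge3$ bins therefore contribute less than $2\eps$ in total.
Each of them contributes more than $a-z$,
by \eqref{eq:free}, \eqref{eq:closed} and $\ell<b+z$.
\end{proof}

\begin{lemma}\label{lem:noraised}
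Suppose that $z$ is refused while there are $j$ low bins and no raised bin.
\begin{compactenum}[(a)]
\item If $z\le1/2$, then $E$ is open.
\item If $z$ is small, then $j=1$ and $E$ is not empty.
\item If $E$ is open and $j\ge2$, then $m\le8$ and $z>h_0$.
If in addition $E$ is not empty, then $|E|>1-m\eps$,
and $|E|>a+\delta$ when $j\ge3$.
\end{compactenum}
\end{lemma}

\begin{proof}
Let $\ell$ be the level of the refusal. First let $z\le1/2$.
If $E$ were closed, applying~\eqref{eq:one} to $L$ would give
$\Phi_\ell\ge a-(m-1)\eps\ge0$. This proves (a).
We also have $\ell<b+z$, since otherwise applying~\eqref{eq:one} to $E$ gives the same bound.
If $j\ge2$, we estimate $E$, $L$, a second low bin and the rest in turn:
\[
0>\Phi_\ell>a+(b+z-1)+(q+a-b-z)+(m-3)(a-z)=\gamma+(m-3)(a-z).
\]
Hence $z>h_0>a$. For $z>1/2$ this conclusion is trivial.
If $z$ is small, $j=1$ and $E$ is empty, then $\Phi_\ell\ge a-t>0$.
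This proves (b).
Together with the remark that opens this section,
(b) shows that the first item of $E$ is never small.

In (c) the item $z$ is thus medium.
Rule~5 did not apply, so some working bin is closed.
Let $O$ be the least loaded one.
By Lemma~\ref{lem:light}, no other bin is light.
The bins $O$ and $L$ contribute more than $a+b-1$,
and the two least loaded low bins have total load above $2q$. So
\[
\Phi_\ell>\gamma+(j-1)(3q-\ell)-(m-2-j)\eps\ge\gamma-(m-3)\eps .
\]
The right-hand side is non-negative for $m\ge9$, so $m\le8$.
If $E$ is non-empty and free, the estimate improves by $|E|>a$ and becomes positive.
Thus a non-empty $E$ has $|E|>\ell$.
For $1\le i\le j-1$ the displayed inequality gives $i(\ell-3q)>\gamma-(m-3-i)\eps$.
For $i=1$ this reads $\ell>1-m\eps$.
For $i=2$ it reads $\ell>7/8-\eps/4-m\eps/2$, which is at least $5/8-\eps/4=a+\delta$.
\end{proof}

By part (a), Rule~9 places only items larger than $1/2$, and so it always closes $L$.
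Also, whenever Rule~8 places a medium item, some working bin is already closed,
because Rules 5 and~7 did not apply.

The \emph{switch} is the first step in which Rule~6 or~9 places an item,
or Rule~7 or~8 places a small item.
Before the switch at most one bin is raised.
Call a level $\ell$ \emph{relevant} if $E$ is open or some raised bin has load above $\ell$.

\begin{lemma}\label{lem:safe}
After the switch and after every later step, $\Phi_\ell\ge0$ for all relevant levels $\ell$.
\end{lemma}

\begin{proof}
We use induction over the steps. Let $z$ be the item placed.
Rules 3 and~5 no longer apply, and Rules 1 and~4 only increase $\Phi_\ell$.
Rule~6 gives a safe state, and after Rule~9 no level is relevant.

\emph{Rule 2.} Let $z$ go into a bin of load $v$.
Then $\Phi_\ell$ decreases only if $v\le\ell<\alpha-z$, and it decreases by $\alpha-z-\ell$.
No open bin has load in $(v,\alpha-z]$.
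So before the step we had $\Phi_\ell\ge\Phi_{\alpha-z}+\alpha-z-\ell$,
and if $\ell$ is relevant now, then $\alpha-z$ was relevant then.

\emph{Rule 8.} No bin is raised, so we may assume that $E$ stays open.
If $z$ is small, Lemma~\ref{lem:noraised}(b) gives $\Phi_\ell\ge a-t$.
Otherwise $E$ was empty.
The new $\Phi_\ell$ is then at least $a+\sum_{B\ne E}\varphi_H(B)$,
which is the old $\Phi_H$.

\emph{Rule 7.} Let $z$ go into the bin $R$, whose load was $r$.
Levels below $r$ were relevant and $\Phi_\ell$ increases there,
which settles them unless this step is the switch.
At the switch $R$ is the only raised bin.
It therefore suffices to treat levels at which all other raised bins are free.

If $E$ is closed, such a level is relevant only if $R$ stays raised.
Then $z<t$ is small, and all closed bins have positive excess.
Applying~\eqref{eq:one} to $R$ gives $\Phi_\ell\ge a-\max\{t,(m-2)\eps\}\ge0$.

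Now let $E$ be open, so that $\Phi_\ell\ge a+\sum_{B\ne E}\varphi_\ell(B)$.
There are three cases.

(i) \emph{Some working bin is closed.}
We claim that at most two bins are light,
and that if two are, then $m\ge7$ and one of them has excess above $-2\eps$.
Let $B_1$ and $B_2$ be light, with $B_2$ closed later, by an item $y$.

Suppose that $y$ is huge.
Then $B_2$ was empty or thin, and by Lemma~\ref{lem:basic}(c) no low bin has existed since.
So Rules 5 and~6 have never been used, and $R$ is the bin raised in Phase~1.
The switch was made by a small item, at which time no bin was light.
Since then, working bins have been closed only by huge items.
Hence $B_1$ was closed by a huge item while $B_2$ was low,
contradicting Lemma~\ref{lem:basic}(c).

So Lemma~\ref{lem:light} applies to every pair of light bins.
There cannot be three, since the pairable item closing the last would fit into the middle one.
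Some bin was raised when $y$ was placed.
Otherwise $R$ was raised later by an item of size at most $1/2$,
which would have fitted into $B_1$.
Thus $1/2<y\le\theta$, so $m\ge7$ and $e(B_1)>a-\theta=-2\eps$.
This proves the claim.

The least loaded closed bin and $R$ together contribute more than $a+r-1>-2\eps$.
A thin bin may fall short of $-\eps$ by $q-b$,
but then $r>H-b>a+(q-b)$ makes up for it.
So $\Phi_\ell\ge a-(m-1)\eps$ if at most one bin is light,
and $\Phi_\ell\ge a-m\eps$ with $m\ge7$ otherwise.
Both bounds are non-negative.

(ii) \emph{No working bin is closed, and a second bin is raised.}
That bin contributes at least $2a-\ell$, and $R$ at least $\ell-1$.
Hence $\Phi_\ell\ge a-2\eps-(m-3)\eps\ge0$.

(iii) \emph{All working bins except $R$ are low.}
Then $E$ is empty.
If $z>1/2$, the new excess of $R$ is above $-\eps$, and $\Phi_\ell\ge a-(m-1)\eps$.
Otherwise $z$ was refused at some level $\ell'$,
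and Lemma~\ref{lem:oneraised} gives $3q-2\eps/3<\ell'<\min\{r,b+z\}$.
The total load $V$, including $z$, then satisfies
\[
V>2\ell'+(m-3)q>(m+3)q-4\eps/3\ge mt,
\]
as $3q\ge(m+4/3)\eps$ in every row of the table.
Finally, $\Phi_\ell\ge a+V-1-(m-2)t=V-mt>0$.
\end{proof}

\section{Excluding failure}

Let $x$ be the item on which \rfit fails.
It fits nowhere, so in the final state
\begin{equation}\label{eq:x}
e(B)+x>a\quad\text{for every bin $B$.}
\end{equation}
Feasibility of the input gives
\[
\Delta:=x+\sum_Be(B)\le0 .
\]
In particular, all final loads exceed $a$, and $x$ is not small.
We show that either $\Delta>0$ or a weight argument contradicts feasibility.

\begin{lemma}\label{lem:switch}
The switch occurs.
\end{lemma}

\begin{proof}
Suppose not.
Give medium items weight $1/2$, huge items weight 1 and small items weight 0.
An offline bin has weight at most 1.
If Rule~5 was not used, every closed bin has weight at least 1.
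At most one bin is open, because $E$ receives a medium first item only when no bin is raised.
If a bin is open, it has weight $1/2$ and $x$ is huge.
In any case the total weight, including $x$, exceeds $m$.

So Rule~5 put an item $y$ into a bin $P$ of load $b$.
Each of the other $m-2$ working bins was later closed by a huge item.
The contents of $E$ and the item $x$ together weigh at least $3/2$.
With $y$ this already accounts for weight $m$.
Hence there are no further items of positive weight,
and every offline bin has weight exactly 1.
So $y$ shares its offline bin with a medium item $z\le1-y$,
which is either $x$ or was placed by Rule~8.
When $z$ arrived, $P$ was not raised.
Thus $P$ was closed by $y$ itself, and $z$ did not fit into it.

Put $\beta=\max\{0,b-q\}$.
As $y$ closed $P$, we have $y>1/2-\beta$, and so $e(P)>a+y-1>-\eps-\beta$.
Every other working bin has excess above $q+\beta+H-1=\beta-\eps$.
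Applying~\eqref{eq:x} to $E$ gives $\Delta>a-(m-1)\eps\ge0$.
\end{proof}

\begin{lemma}\label{lem:last}
All bins are closed at the end, and a low bin exists at the moment when $E$ is closed.
\end{lemma}

\begin{proof}
Consider the last state in which some bin is open.
If this state has a low bin, it is not the final state.
That bin is then the only open one, and both claims follow.

Suppose that it has no low bin.
The switch has already occurred,
since the only remaining way to make it is for a small item to enter the last open bin.
If the open bin is an empty $E$, Lemma~\ref{lem:safe} gives
$\Phi_H=a+\sum_{B\ne E}e(B)\ge0$,
and applying~\eqref{eq:x} to $E$ gives $\Delta>0$.
Otherwise the least loaded open bin has load $u>a$.
Every level $\ell<u$ is relevant, and all bins are blocked at it,
so $\alpha-\ell+\sum_Be(B)\ge0$.
Letting $\ell$ tend to $u$, we see that all remaining items, including $x$,
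have total size at most $\alpha-u$.
Then $x$ fits into that bin, a contradiction.
\end{proof}

Let $d$ be the least number such that, in the final state,
all working bins but at most one have excess at least $-d$.

\begin{lemma}\label{lem:d}
Suppose that at some moment of Phase~2 we have $d'\ge t-b/2$,
and all closed working bins but at most one have excess at least $-d'$.
Then $d\le d'$.
In particular, $d\le\delta$,
and $d\le z-a$ for every item $z$ that passes Rule~1 in Phase~2 and is not pairable.
\end{lemma}

\begin{proof}
Let $b$ have its value at the given moment.
A working bin that is later closed by a non-pairable item
gets load above $(\alpha+b)/2$, that is, excess above $b/2-t\ge-d'$.
If no working bin is later closed by a pairable item, we are done.
Otherwise take the last one.
Its closing item is at most $(\alpha-b)/2$,
so by~\eqref{eq:closed} all bins closed before it have excess above $b/2-t$.
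It is therefore the only possible exception.

A non-pairable item has $z-a>t-b/2$, so the bound $d\le z-a$ follows from~\eqref{eq:closed}.

For $d\le\delta$, take the first moment of Phase~2 with $b>q$.
It suffices to show that every closed working bin,
apart from a bin that has just ceased to be thin, has excess above $-2\eps$.
This is clear for a bin with two medium items.
For a bin closed by a huge item it follows from Lemma~\ref{lem:basic}(c),
as Phase~2 starts with a low bin by Lemma~\ref{lem:last}.
The only other possibility is that the bin raised in Phase~1
was closed by a refused small item while a thin bin existed.
Then $E$ was empty, and by Lemmas~\ref{lem:basic}(b) and~\ref{lem:oneraised}
the resulting load exceeds $1/2+a-2\eps/3>1-2\eps$.
\end{proof}

\paragraph{The contents of the reserve.}
By Lemma~\ref{lem:last}, a low bin exists throughout Phase~2 until $E$ is closed.
So the first item of $E$ is medium,
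and every item placed by Rule~8 is either non-pairable or refused.
We first dispose of two cases.

Suppose that Rule~8 places an item that was refused while only one bin was low,
and let $z$ be the last such item.
By Lemma~\ref{lem:light} and~\eqref{eq:closed},
the other $m-2$ working bins have total excess above $a-z-(m-3)\eps$.
Besides $z$, the bin $E$ ends up with an item that is not small,
by Lemma~\ref{lem:noraised}(b). So $e(E)>a+z-1$.
Applying~\eqref{eq:x} to the low bin gives $\Delta>3a-1-(m-3)\eps\ge0$.

Hence Rule~8 places no small item, and $E$ is closed by its second item.
Suppose that this item $z$ was refused while exactly two bins were low.
Then $m\le8$ and $e(E)>z-m\eps$ by Lemma~\ref{lem:noraised}(c).
The closed working bins have total excess above $a-z-(m-4)\eps$.
One of the two low bins ends with excess at least $-\delta$,
and we apply~\eqref{eq:x} to the other.
This gives $\Delta>1-(2m-2)\eps-\delta$, which is positive for $m\le8$.

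In the remaining cases we name the first two items of $E$ as follows.
If the second is not pairable, call it $k$ and call the first $h$.
If the second was refused, call it $h$ and call the first $k$.
Lemmas~\ref{lem:noraised}(c) and~\ref{lem:d} give
\begin{equation}\label{eq:hk}
h>h_0,\qquad k>1/2,\qquad k\ge a+d,\qquad\text{and}\qquad h\ge a+d\ \text{ if }m\ge9 .
\end{equation}
The medium item $h$ was placed by Rule~8.
So some working bin $U_0$ was closed at that time, and $e(U_0)>a-h$.

\paragraph{Counting large items.}
Let $s=\min\{h,1/2\}$ if $m=6$, and $s=a$ if $m\ge7$.
Put $\rho=1-s-a$.
Then $(m-4)\rho\le3a-1$.
For $m=6$ this follows from $s>h_0$, and for $m\ge7$ from $a\ge(2m-6)\eps$.

Applying~\eqref{eq:x} to the least loaded working bin other than $U_0$ gives
\[
0\ge\Delta>a+(h+k-1)+(a-h)-(m-3)d\ge3a-1-(m-4)d .
\]
Therefore $d>\rho$.
It follows that $k>1-s$ by~\eqref{eq:hk}, and that $x>1-s$ by~\eqref{eq:x}.
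By Lemma~\ref{lem:d}, every item $z\le1-s$ that passes Rule~1 in Phase~2 is pairable.

From now on, items below $s$ have weight 0, items in $[s,1-s]$ have weight $1/2$,
and larger items have weight 1.
As $s>1/3$, an offline bin has weight at most 1.
The items $h$, $k$ and $x$ weigh at least $5/2$.
Call a working bin \emph{deficient} if its final weight is below 1.
We conclude that
\begin{equation}\label{eq:short}
\text{the deficient bins fall short of weight 1 by at least $3/2$ in total.}
\end{equation}
So there are at least two deficient bins, each closed by an item of size at most $1-s$.

Let $U$ be the last working bin to be closed by an item $z\le1-s$.
Some working bin was closed before $U$.
Let $O$ be the least loaded closed working bin when $z$ arrives.
There are two cases.

\emph{Case A: $U$ was low, with load $b$.}
Suppose that $U$ receives no further item.
Bins closed before $U$ have excess above $a-z$.
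So do working bins closed after $U$,
since each has load at least $b$ and then receives an item above $\alpha-b-z$.
This would give $d\le z-a\le\rho$.
Hence $U$ receives a next item.
That item did not fit into $O$, because $|O|>\alpha-z\ge b+z$.
In the final state, therefore,
\begin{equation}\label{eq:A}
e(O)+e(U)>a+b+z-1>-\eps .
\end{equation}

\emph{Case B: $U$ was raised, with load $r$.} By~\eqref{eq:closed},
\begin{equation}\label{eq:B}
e(O)+e(U)>a+r-1>-2\eps .
\end{equation}

For any two working bins $X$ and $Y$,
applying~\eqref{eq:x} to the least loaded of the remaining working bins gives
\begin{equation}\label{eq:two}
\Delta>a+e(E)+e(X)+e(Y)-(m-4)d .
\end{equation}

\paragraph{Six bins.}
We scale the offline bin to size 52.
Then $d\le9.5$ and $e(E)\ge h+d-30>d-7$.
If $h>26$, then~\eqref{eq:two} for $O$ and $U$ gives $\Delta>22+(d-4)-8-2d>0$.
So let $h\le26$.
If two working bins were closed when $h$ was placed, then~\eqref{eq:two} for these two gives
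\[
\Delta>22+(h+d-30)+2(22-h)-2d=36-h-d>0 .
\]
Otherwise $U_0$ is the first working bin to be closed, and $U$ was low when $h$ was placed.
In Case~A we get $\Delta>22+(d-7)-4-2d>0$.

In Case~B, let $y$ be the item that raised $U$, and let $v$ be the load of $U$ just before.
Then $y\le26$ and $y\le r-v$, and $y$ did not fit into $U_0$.
So $e(U_0)>22-r+v$.
We bound $\Delta$ once by~\eqref{eq:two} and~\eqref{eq:B},
and once by singling out $U_0$ alone:
\[
\Delta>22+(d-7)+(r-30)-2d,\qquad \Delta>22+(d-7)+(22-r+v)-3d .
\]
Adding these gives $2\Delta>22+v-3d$, which is positive if $v\ge11$.
If $v<11$, apply Lemma~\ref{lem:d} just after $y$ is placed.
At that moment $b\ge22-v$ and no bin is light, so $d\le4+v/2$.
Then $2\Delta>10-v/2>0$.
This proves Theorem~\ref{thm} for $m=6$.

\paragraph{Seven to eleven bins.}
Now $s=a$ and $2\eps<d\le\delta$. Put $N=m-4$ and
\[
F(y)=a-Ny+\begin{cases}h_0+a+y-1&\text{if }m\le8,\\ 2a+2y-1&\text{if }m\ge9.\end{cases}
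\]
By~\eqref{eq:hk} we have $a+e(E)-Nd\ge F(d)$.
Also $F(2\eps)\ge a-2N\eps\ge2\eps$.
We need the following values, in the scales of Section~1.

\begin{center}
\begin{tabular}{|l|rrrrr|}
\hline
$m$ & 7 & 8 & 9 & 10 & 11\\
\hline
$F(\delta)$ & 2 & $-11$ & $-4$ & $-24$ & $-82$\\
$F(\delta)+a-t$ & 14 & 27 & 24 & 14 & 22\\
$K:=NF(\delta)+(N+1)\gamma$ & 38 & 106 & 124 & 94 & 226\\
$K+h_0-1$ & 0 & 4 & 56 & 6 & 6\\
$M:=N\delta-q-(N+1)\eps$ & 4 & 38 & 44 & 80 & 266\\
$M':=M-(N+1)\eps$ & $-12$ & $-2$ & 20 & 52 & 234\\
\hline
\end{tabular}
\end{center}

Bins closed in Phase~1 are not deficient,
and a bin that is raised at the end of Phase~1 has weight at least $1/2$.
Every other deficient bin ceased to be low by Rule 5, 6 or~9,
and no thin bin remains after such a step.
Thus~\eqref{eq:short} shows that $z$ arrives in Phase~2.
It also shows that no bin is thin when $z$ arrives, in two situations.
One is Case~B.
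The other is Case~A with $z>1/2$, where $U$ has weight at least $1/2$.

In Case~A we therefore have $b+z>H$, whether or not $z>1/2$.
By \eqref{eq:A} and~\eqref{eq:two}, $\Delta>F(d)+a-t$.
This bound is affine in $d$ and positive at both $2\eps$ and $\delta$, so $\Delta>0$.

It remains to treat Case~B.
A low bin exists when $z$ arrives.
Otherwise the pairable item $z$ would be at most $1/2$,
and Lemma~\ref{lem:d} would give $d\le\eps$.
Since $z\le1-a=\theta$, the item $z$ was refused at some level $\ell$.

At that moment, let the working bins other than $O$ and $U$ consist of
$n\ge1$ low bins, $p$ raised bins and $c$ closed bins with excesses $e_1,\dots,e_c$.
Thus $n+p+c=N+1$.
We have $e_i>-2\eps$ by~\eqref{eq:closed}.
If $E$ is open, then $e_i\ge-\eps$ by Lemma~\ref{lem:light}.
If $E$ is closed, its excess is at least $h+k-1>0$.

By the choice of $U$, the $p$ raised bins are later closed by items above $1-a$,
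so they end with positive excess.
Put $G=a+r-1$, and apply~\eqref{eq:x} to whichever of the $n$ low bins ends least loaded.
We get $\Delta>\Lambda(d)$, where
\[
\Lambda(y)=F(y)+G+\sum_{i=1}^c(e_i+y)+py .
\]
This function is affine and $\Lambda(2\eps)\ge0$,
so it suffices to prove $\Lambda(\delta)\ge0$.
If $p\ge1$ and $m\le9$, then $\Lambda(\delta)\ge F(\delta)-2\eps+\delta>0$.
For $m\ge10$ we have $N\delta+q\ge1$.
So we may assume that
\begin{equation}\label{eq:p}
p(N\delta+q-1)\ge0 .
\end{equation}

We now use the refusal.
In the hypothetical state, $O$ and $L$ together contribute more than $a+q-1$.
If $\ell\ge r$, then $U$ is free and contributes more than $a-t$,
so these three bins contribute more than $-3\eps$.
This gives $\Phi_\ell>a-3\eps-N\eps\ge0$ if $E$ is open,
and $\Phi_\ell>H-3\eps-2N\eps\ge0$ if $E$ is closed.
Hence $\ell<r$, and
\[
0>\Phi_\ell>G+\varphi_\ell(E)+\sum_ie_i+p(a-1)+n(3q-r).
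\]
As $3q-r=\gamma-G<q$, the last term is at least $(N+1)(\gamma-G)-(c+p)q$. So
\[
NG>(N+1)\gamma+\varphi_\ell(E)+\sum_i(e_i-q)+p(q-1).
\]
Substituting this into $\Lambda(\delta)$ and using~\eqref{eq:p}, we obtain
\[
N\Lambda(\delta)>K+\varphi_\ell(E)+\sum_{i=1}^c\bigl((N+1)e_i+N\delta-q\bigr).
\]

If $E$ is open, it is empty or holds an item above $h_0$.
Either way $\varphi_\ell(E)\ge h_0-1$.
Each term of the sum is at least $M>0$, so $N\Lambda(\delta)>K+h_0-1\ge0$.
If $E$ is closed, then $\varphi_\ell(E)>0$ and each of the $c\le N$ terms is at least $M'$.
So $N\Lambda(\delta)>K+N\min\{0,M'\}>0$.

In both cases $\Delta>0$, which is impossible.
Hence \rfit never fails on a feasible input, and Theorem~\ref{thm} is proved.\qed

\end{document}
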